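# Self Triggered Stabilization of Single-Input Nonlinear Systems in the Critical Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a given asymptotically stabilizing feedback remains stabilizing under self triggered sampling, with a positive minimum sampling time and small unknown actuation delays. We treat single-input $C^1$ loops whose linearization has only simple eigenvalues on the imaginary axis, the nonzero ones being controllable and observable. Resonances are allowed, and no condition is placed on a Lyapunov function. First, we prove that stabilizing samplers with arbitrarily short intervals exist outside an explicit exceptional class, described by the residues of one transfer function and its high-frequency gain. When this gain is nonzero, the criterion is necessary and sufficient. Second, if the criterion holds and zero is not an eigenvalue, the sampled loop is locally exponentially stable and tolerates perturbations proportional to the radius of a small safe ball. If the continuous loop has a critical oscillatory mode, it has neither property. Finally, we give a loop that self triggering stabilizes although no preassigned schedule with a positive minimum sampling time does.

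## I. Introduction

In a wireless control loop every sample costs energy. A self triggered controller [2] economizes by computing the next sampling instant from the current measurement. To be implementable, it must keep the sampling intervals bounded away from zero, even as the state approaches the equilibrium.

Di Benedetto, Di Gennaro and D'Innocenzo [1] posed the corresponding problem for a general smooth plant with a given stabilizing feedback: find a sampler with a positive minimum sampling time that preserves asymptotic stability under small delays. Their solution needs a Lipschitz condition on the Lyapunov comparison functions, which they identify as its main limitation. Without that condition they obtain safety in an arbitrarily small ball. In fact the condition cannot hold near the equilibrium (Remark 1).

Positive answers are known under input-to-state stability with Lipschitz gains [3], homogeneity [4], Lyapunov inequalities involving the sampling error [5], and exponential stability [6]. Proskurnikov and Mazo [7] allow slower convergence, under an angle condition intended to exclude oscillation near the equilibrium. In [8], [9] the feedback itself is designed for a positive sampling rate.

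The usual Lyapunov argument certifies every hold shorter than some deadline. If the deadlines are bounded below, it therefore also certifies fast periodic sampling. In the critical case, where the closed-loop linearization has eigenvalues on the imaginary axis, fast periodic sampling can be unstable. No argument of that kind can then succeed.

We use the sampling instants as a control input. Our results concern single-input loops whose critical eigenvalues are simple and whose oscillatory critical modes are controllable and observable. Let $G$ be the linearized closed-loop transfer function from an input error to the feedback signal. Let $r_j$ be the residues of $sG(s)$ at the oscillatory critical eigenvalues, and let $\beta=\lim_{s\to\infty}sG(s)$.

First, we solve the problem of [1], on any compact subset of the region of attraction and with arbitrarily short intervals, unless

$$\text{all } r_j \text{ are real},\qquad \text{some } r_j<0,\qquad \text{and}\qquad \beta\ge0 .$$

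If these conditions hold with $\beta>0$, every sufficiently fast sampler with a positive minimum sampling time fails, whatever the nonlinear terms. By comparison, fast periodic sampling fails as soon as one residue has negative real part.

Second, outside the exceptional class and with no zero eigenvalue, our sampler gives local exponential stability and a linear disturbance margin. The choice of sampling instants supplies damping that the feedback lacks. Finally, an example separates self triggering from all preassigned schedules with a positive minimum sampling time.

Several ingredients have precedents.

- Delay can damp an oscillator [10], and planning sequences of sampling intervals improves linear self triggered loops [11], [12].
- Switched scalar gains for planar systems are analyzed in [13].
- The energy identity behind our converse is the passivity property of the hold error [14], related to the energy leak in haptic devices [15].
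- We enlarge the set of available motions by closure, as in geometric control [16], and use a finite-horizon value function as a Lyapunov function, as in [17].

To our knowledge, the criterion and the contraction result on which it rests (Proposition 1) are new.

Section II states the problem. Sections III and IV treat stability and safety, and Section V gives examples.

## II. Problem Formulation

Consider

$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R, \tag{1}$$

and a feedback $\kappa$, with $f,\kappa\in C^1$, $f(0,0)=0$ and $\kappa(0)=0$. The continuous loop is $\dot x=F(x)$, where $F(x)=f(x,\kappa(x))$.

As in [1], a sampler $\tau_s$ generates $t_0=0$ and $t_{k+1}=t_k+\tau_s(x_k)$, where $x_k=x(t_k)$. With unknown delays $\Delta_k$, the applied input is

$$u(t)=\begin{cases}0,&t\in[0,\Delta_0),\\ \kappa(x_k),&t\in[t_k+\Delta_k,\ t_{k+1}+\Delta_{k+1}).\end{cases} \tag{2}$$

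**Problem 1** *(Stability).* Let $\bar\tau>0$, and let $\Omega$ be a compact subset of the region of attraction of the continuous loop. Find $\tau_{\min}>0$, a function $\tau_s:\mathbb R^n\to[\tau_{\min},\bar\tau]$, and $\Delta_{\max}\in(0,\tau_{\min})$ such that:

1. the origin of (1), (2) is stable, uniformly over delays $\Delta_k\in[0,\Delta_{\max}]$;
2. for all such delays, every solution starting in $\Omega$ converges to the origin. ⋄

**Definition 1.** The loop is *emulable* if Problem 1 is solvable for every $\bar\tau$ and $\Omega$. ⋄

The bound $\bar\tau$ and the set $\Omega$ are additions to the problem in [1]. Our positive result therefore solves that problem, whereas our converse concerns short sampling intervals only.

**Remark 1.** Assumption 1 of [1] requires $\nabla V\cdot F\le-\alpha_3(|x|)$ and $|\nabla V|\le\alpha_4(|x|)$, with $\alpha_3^{-1}$ and $\alpha_4$ Lipschitz and of class $\mathcal K$. Then $c|x|\le\alpha_3(|x|)\le\alpha_4(|x|)|F(x)|=O(|x|^2)$ for some $c>0$, which is impossible near the origin.

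## III. Self Triggered Stabilization

Set

$$A=DF(0),\quad b=\partial_uf(0,0),\quad K=D\kappa(0),\quad G(s)=K(sI-A)^{-1}b,\quad \beta=Kb .$$

**Assumption 1.**

1. The origin of the continuous loop is asymptotically stable.
2. The eigenvalues of $A$ on the imaginary axis are algebraically simple.
3. The nonzero ones, $\pm i\omega_1,\dots,\pm i\omega_N$ with $\omega_j>0$ and $N\ge0$, are poles of $G$. ⋄

By item 1, no eigenvalue has positive real part. Item 3 says that the numbers

$$r_j=\operatorname{Res}_{s=i\omega_j}\,sG(s)$$

are nonzero.

**Theorem 1.** *Under Assumption 1, consider the conditions*

*(a) every $r_j$ is real and positive (this includes $N=0$);*

*(b) some $r_j$ is not real;*

*(c) $\beta<0$.*

1. *If at least one of them holds, the loop is emulable, and $\tau_s$ can be chosen with finitely many values.*
2. *Suppose that none holds, and that either $\beta\ne0$ or $A$ has no eigenvalue with negative real part. Then there is $\bar\tau>0$ with the following property. For every $\tau_{\min}\in(0,\bar\tau]$ there are a ball about the origin and arbitrarily small initial states whose delay-free solutions leave that ball under every sequence of sampling intervals in $[\tau_{\min},\bar\tau]$.*

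*In particular, if $\beta\neq0$, the loop is emulable if and only if (a), (b) or (c) holds.* ⋄

The proof occupies the next four subsections. The letter $c$ denotes positive constants that may change from line to line.

### A. The Effect of a Hold

Let $\Phi_\tau(x)$ be the state reached from $x$ by holding $\kappa(x)$ for time $\tau$. Define

$$\Gamma(\tau)=\int_0^\tau e^{(A-bK)t}dt,\qquad M(\tau)=I+A\Gamma(\tau)=e^{A\tau}-\tfrac{\tau^2}{2}AbK+O(\tau^3). \tag{3}$$

A *word* is a finite sequence $\sigma=(\tau_1,\dots,\tau_l)$ in $(0,\bar\tau]$. Let $\Phi_\sigma$ be the corresponding composition of holds, and put

$$M_\sigma=M(\tau_l)\cdots M(\tau_1),\qquad \Gamma_\sigma=\sum_i\Gamma(\tau_i)M(\tau_{i-1})\cdots M(\tau_1).$$

**Lemma 1.** *As $x\to0$, uniformly over words with a bounded number of letters,*

$$\Phi_\sigma(x)-x=\Gamma_\sigma F(x)+o(|F(x)|),\qquad F(\Phi_\sigma(x))=M_\sigma F(x)+o(|F(x)|).$$

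*Proof:* During a hold the velocity starts at $F(x)$ and solves $\ddot x=\partial_xf\,\dot x$. The coefficient tends uniformly to $A-bK$, which gives the first formula for one letter. The mean value theorem gives the second. Induction extends both to words. ∎

The errors are small relative to $|F(x)|$. This will matter when $A$ is singular.

Differentiation shows that $v(t)=M(t)v(0)$ and the linearized hold error $q(t)=-K\Gamma(t)v(0)$ satisfy

$$\dot v=Av+Ab\,q,\qquad \dot q=-Kv-\beta q,\qquad q(0)=0. \tag{4}$$

Split $\mathbb R^n=E_o\oplus E_s\oplus E_0$ into the oscillatory critical subspace, the stable subspace and the kernel of $A$. Let $P$ be the projection onto $E_o$. The space $E=E_o\oplus E_s$ is the range of $A$, so it is invariant under every $M_\sigma$.

### B. Contraction by Timing

**Proposition 1.** *Under Assumption 1 and one of (a), (b), (c), we have $\inf_\sigma|M_\sigma v|=0$ for every $\bar\tau>0$ and every $v\in E$.*

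The idea is to view a state as a trigonometric polynomial. A hold acts in only one direction, but near a simple zero of the polynomial both signs are available. Three suitable zeros give local controllability. With fewer zeros, we use the zero dynamics.

Let $\mathcal H$ be the real span of the functions $\cos\omega_jt$ and $\sin\omega_jt$. By observability, we may identify $v\in E_o$ with $\eta(t)=Ke^{At}v\in\mathcal H$. Then $e^{At}$ acts by translation, and $PAb$ becomes

$$h(t)=\sum_j2\operatorname{Re}(r_je^{i\omega_jt}).$$

Write $h_s(t)=h(t-s)$, and let primes denote derivatives in $t$. Since every $r_j\neq0$, the translates of $h$ span $\mathcal H$, and so do the derivatives of any $h_s$. A nonzero element of $\mathcal H$ changes sign infinitely often, because it has a nonconstant almost periodic primitive.

Let $\mathcal S$ be the closure of the semigroup $\{M_\sigma|_E\}$. It contains $e^{At}=\lim_lM(t/l)^l$ for $t\ge0$. Along some sequence $T_l\to\infty$ we have $e^{AT_l}|_E\to P$. Hence $e^{At}P\in\mathcal S$ for every real $t$. By (3), $\mathcal S$ also contains

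$$\lim_{l\to\infty}\big(e^{-A\tau_l}PM(\tau_l)P\big)^l=\exp(-\theta PAbKP)P,\qquad \tau_l=\sqrt{2\theta/l},\quad\theta>0 .$$

On $\mathcal H$, the operator $PAbKP$ is $\eta\mapsto\eta(0)h$. Computing its exponential, conjugating by translations and taking limits, we obtain the *kicks*

$$\eta\mapsto\eta-\vartheta\,\eta(s)h_s,\qquad s\in\mathbb R,\quad \vartheta\ge0,\quad \vartheta h(0)\le1. \tag{5}$$

Put $R(\eta)=\overline{\mathcal S\eta}\cap E_o$. Call $C\subset\mathcal H$ *invariant* if it is nonempty, closed, and contains $R(\eta)$ whenever it contains $\eta$. Each $R(\eta)$ is invariant. Since $P\in\mathcal S$, it suffices to prove that every invariant set contains $0$.

The function $h$ is even exactly when all $r_j$ are real. In that case define

$$Q(\eta)=\sum_j\frac{a_j^2+b_j^2}{2r_j}\quad\text{for}\quad\eta=\sum_j(a_j\cos\omega_jt+b_j\sin\omega_jt).$$

This form is nondegenerate and translation invariant. Its bilinear form satisfies

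$$\langle\eta,h_s\rangle=\eta(s),\qquad\langle\eta,h_s'\rangle=-\eta'(s),\qquad\langle\eta,h_s''\rangle=\eta''(s). \tag{6}$$

A kick changes $Q$ by $-\vartheta(2-\vartheta h(0))\eta(s)^2$. Under (a), $Q$ is positive definite, so it has a minimizer on any invariant set, and that minimizer must be $0$. This proves Proposition 1 in case (a). *For the rest of this subsection assume $N\ge1$ and either (b) or (c).*

A vector is *tangent* to $C$ at $\eta$ if it is a limit of $(\eta_l-\eta)/\epsilon_l$ with $\eta_l\in C$ and $\epsilon_l\downarrow0$. The tangent vectors form a closed cone. We use Nagumo's theorem [18]: if a smooth field on an open set $O$ is tangent to $C$ throughout $C\cap O$, its forward trajectories from $C$ stay in $C$ as long as they remain in $O$.

**Lemma 2.** *Let $C$ be invariant and $0\neq\eta\in C$.*

1. *$\eta$ is a limit of interior points of $C$.*
2. *If $s$ is a simple zero of $\eta$, then $X=h_s$ and $-X$ are tangent to $C$ at $\eta$. So is*

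$$U=\big(\eta''(s)+4\beta\eta'(s)\big)h_s'+\eta'(s)h_s''. \tag{7}$$

*Proof:* Choose $s_1,\dots,s_{2N}$ so that $\eta(s_i)\ne0$ and the $h_{s_i}$ form a basis. The result of successive kicks at these points, as a function of their sizes, is a local diffeomorphism at zero. Small positive sizes prove part 1.

By (5), $-\operatorname{sign}(\eta(t))h_t$ is tangent. Letting $t\to s$ from either side gives $\pm X$. A simple zero depends analytically on $\eta$, so $X$ and $U$ are locally smooth vector fields. In particular, $C$ is preserved by the local flow of $X$ in both directions.

To obtain $U$, translate so that $s=0$, and hold over $[-a,a]$. That is, apply $e^{-Aa}PM(2a)e^{-Aa}P\in\mathcal S$. By (4) the result is $\eta+\int_{-a}^aq(t)h_t\,dt$, where $q(-a)=0$, $q=O(a^2)$ and $\dot q=-\eta-\beta q+O(a^3)$. With $\eta_1=\eta'(0)$ and $\eta_2=\eta''(0)$,

$$q(t)=\tfrac{\eta_1}{2}(a^2-t^2)-\tfrac{\eta_2}{6}(t^3+a^3)-\tfrac{\beta\eta_1}{6}(3a^2t-t^3+2a^3)+O(a^4).$$

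Thus $\mu=\int q=O(a^3)$ and, up to errors $O(a^6)$,

$$\int tq=-\tfrac{a^5}{15}(\eta_2+4\beta\eta_1),\qquad\int t^2q=\tfrac{2a^5}{15}\eta_1 .$$

Expanding $h_t=h-th'+\frac12t^2h''+O(t^3)$ shows that the result is $\eta+\mu h+\frac{a^5}{15}U+O(a^6)$. Now follow $X$ for time $-\mu$. Along this arc $X=h+O(a^3)$, so we reach a point $\eta+\frac{a^5}{15}U+O(a^6)$ of $C$. ∎

Call zeros *independent* if the evaluation functionals at those points are linearly independent on $\mathcal H$.

**Lemma 3.** *If an invariant set $C$ contains a function with three independent simple zeros, then $0\in C$.*

*Proof:* By Lemma 2 there is an open set $O\subset C$ with three independent analytic branches of simple zeros $s_1,s_2,s_3$. Their differentials are

$$ds_j(\xi)=-\xi(s_j)/\eta'(s_j), \tag{8}$$

so $\eta\mapsto(s_1,s_2,s_3)$ is an open map. By passing to an open subset of $O$, we may therefore avoid the zeros of any nontrivial analytic function of $(s_1,s_2,s_3)$.

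Put $a_{ij}=h(s_i-s_j)$. We arrange that $a_{12}a_{21}\ne0$ and $a_{12}a_{21}\neq h(0)^2$. The latter is possible because $h(t)h(-t)$ has zeros but does not vanish identically.

Define $X_j^m=h_{s_j}^{(m)}/\eta'(s_j)^m$ and $X_j=X_j^0$. From (8),

$$[X_i,X_j]=a_{ji}X_j^1-a_{ij}X_i^1, \tag{9}$$

$$[X_i,X_j^m]\equiv a_{ji}X_j^{m+1}\pmod{X_j^m,\ X_i^1}. \tag{10}$$

Let $\mathcal L$ be the span, over smooth functions, of $X_1,X_2,X_3$ and their iterated brackets. Let $\mathcal L'$ be the span of $\mathcal L$ and $X_1^1$. By (9), $X_2^1\in\mathcal L'$. Modulo $X_1^1$ and $X_2^1$,

$$[X_1,[X_1,X_2]]\equiv a_{21}^2X_2^2-a_{12}h(0)X_1^2,\qquad [X_2,[X_1,X_2]]\equiv a_{21}h(0)X_2^2-a_{12}^2X_1^2 .$$

This system is nonsingular, so $X_1^2\in\mathcal L'$. Hence $[X_2,\mathcal L']\subset\mathcal L'$. Induction using (10) gives $X_1^m\in\mathcal L'$ for all $m$. Thus $\mathcal L'$ spans $\mathcal H$ at each point, and $\mathcal L$ has corank at most one.

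*Suppose that $h$ is not even.* The three brackets (9) are combinations of $X_1^1,X_2^1,X_3^1$, with determinant

$$\pm(a_{21}a_{32}a_{13}-a_{12}a_{23}a_{31}).$$

If this vanished identically, the meromorphic function $\chi(t)=h(t)/h(-t)$ would satisfy $\chi(t+t')=\chi(t)\chi(t')$. Then $h(t)=e^{\lambda t}h(-t)$ for some real $\lambda$. Almost periodicity forces $\lambda=0$, contrary to our supposition. We may therefore take the determinant to be nonzero on $O$, and then $\mathcal L=\mathcal L'$.

The Chow–Rashevskii theorem [16] states that fields whose brackets span every tangent space of a connected manifold join any two of its points, when both time directions are allowed. By Lemma 2, applied to $R(\eta)$, this set is a neighborhood of $\eta$ for each $\eta\in O$.

*Suppose that $h$ is even,* so that $\beta<0$. By (6) the $X_i$ are tangent to the level hypersurfaces of $Q$. By the corank bound, their brackets span the tangent spaces of these hypersurfaces. Kicks decrease $Q$, while (6) and (7) give

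$$\langle\eta,U\rangle=-4\beta\eta'(s)^2>0 .$$

We can thus reach every nearby level, and move within each level by the same theorem. Again $R(\eta)$ is a neighborhood of $\eta$.

In either case $\lambda\eta\in R(\eta)$ for some $\lambda\in(0,1)$. By linearity, $\lambda^l\eta\in R(\eta)\subset C$ for all $l$. Hence $0\in C$. ∎

**Lemma 4.** *Suppose that $C$ is invariant and $0\notin C$. Then the elements of $\mathcal H$ have a common period $T$ such that no $\eta\in C$ has strictly alternating signs at four points $t_1<t_2<t_3<t_4<t_1+T$.*

*Proof:* This is clear for $N=1$, so let $N\ge2$. Denote evaluation at $s$ by $\gamma(s)$. The functionals $\gamma(s)$ and $\gamma(s')$ are proportional exactly when the numbers $e^{i\omega_j(s-s')}$ all equal $1$ or all equal $-1$. Such differences $s-s'$ form a discrete subgroup $\mathcal G$ of $\mathbb R$.

The functions with a multiple real zero form a null set, being a smooth one-parameter union of subspaces of codimension two. By Lemma 2, interior points with only simple zeros are therefore dense in $C$. Let $\eta$ be one of them.

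We show, by the classical trisecant argument, that $\eta$ has at most two zeros modulo $\mathcal G$. Otherwise, continue three inequivalent zeros to a neighborhood of $\eta$. By Lemma 3,

$$\gamma(s_3)=\alpha_1\gamma(s_1)+\alpha_2\gamma(s_2),\qquad\alpha_1\alpha_2\ne0,$$

throughout that neighborhood. Differentiate in a direction that moves $s_1$ and fixes $s_2$, and then in one that does the reverse. This places both $\gamma'(s_1)$ and $\gamma'(s_2)$ in the span of $\gamma(s_1),\gamma(s_2),\gamma'(s_3)$.

Thus $\gamma(s_1)\wedge\gamma'(s_1)\wedge\gamma(s_2)\wedge\gamma'(s_2)=0$ on an open set of pairs, and by analyticity for all pairs. Dividing by $(s_2-s_1)^4$ and letting $s_2\to s_1$ shows that $\gamma,\gamma',\gamma'',\gamma'''$ are dependent. This is impossible, because $\mathcal H$ is the solution space of a linear differential equation of order $2N\ge4$.

Since $\eta$ has infinitely many zeros, $\mathcal G=L\mathbb Z$ with $L>0$. If $L$ is a common period, take $T=L$. Otherwise translation by $L$ changes the sign of every element of $\mathcal H$. The number of zeros of $\eta$ modulo $L$ is then odd, hence one, and we take $T=2L$.

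In both cases $\eta$ has at most two zeros per period. Alternation at four points is an open condition, so the conclusion extends to all of $C$. ∎

The next lemma completes the proof of Proposition 1.

**Lemma 5.** *Every invariant set contains $0$.*

*Proof:* Suppose that $0\notin C$, and take $T$ from Lemma 4. Define

$$\Sigma=\{\eta:\eta(0)=0\},\qquad m(\eta)=-\int_0^Tt\,\eta(t)\,dt .$$

Elements of $\mathcal H$ have mean zero, so $m(\eta')=-T\eta(0)$. Let $C^\pm$ be the closure of $\{\eta\in C\cap\Sigma:\pm\eta'(0)>0\}$. Translating interior points of $C$ shows that $C^+$ is nonempty and is the closure of its interior in $\Sigma$.

By Lemma 4, each $\eta\in C^+$ has the sign pattern

$$\eta\ge0\text{ on }[0,t_*],\qquad\eta\le0\text{ on }[t_*,T], \tag{11}$$

for some $t_*$. Since $\eta\neq0$ has mean zero, $0<t_*<T$. The functions with this pattern form a closed cone, on which $m(\eta)=\int_0^T(t_*-t)\eta\,dt$ is positive except at $0$. By compactness and symmetry,

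$$\pm m(\eta)\ge c\|\eta\|\quad\text{on }C^\pm. \tag{12}$$

In particular, $C^+\cap C^-=\emptyset$.

*Case $h(0)>0$.* Take $\eta\in C$. By (5), the function $\zeta_s=\eta(\cdot+s)-\eta(s)h/h(0)$ belongs to $C\cap\Sigma$ for every $s$. Its slope at zero is $\eta'(s)-\eta(s)h'(0)/h(0)$. As a function of $s$, this is a nonzero element of $\mathcal H$. At one of its sign changes, $\zeta_s\in C^+\cap C^-$, a contradiction.

*Case $h(0)=0$.* Take $\eta\in C\cap\Sigma$ with $\eta'(0)>0$. Given $\lambda\in\mathbb R$, apply (5) with $\vartheta=-\lambda/\eta(s)$, and let $s\to0$ from the side on which $\vartheta\geq0$. This shows that the whole line $\eta+\mathbb Rh$ lies in $C\cap\Sigma$. If $h'(0)\ne0$, the line meets $C^+\cap C^-$. If $h'(0)=0$, it lies in $C^+$. Both alternatives contradict (12).

*Case $h(0)<0$.* Letting $\vartheta\to\infty$ in (5) shows that $h$, too, cannot alternate at four points of a period. Define the zero dynamics on $\Sigma$ by

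$$Z\eta=\eta'-\eta'(0)h/h(0).$$

For an orbit $\zeta=e^{tZ}\eta$, put $\rho(t)=\zeta'(0)$. Then

$$\dot\rho=\zeta''(0)-\rho\,h'(0)/h(0). \tag{13}$$

We first prove that $e^{tZ}C^+=C^+$ for all real $t$. Follow $X$ while translating so that the chosen zero stays at $0$. By (8), this motion has velocity $-(h(0)/\zeta'(0))Z\zeta$. Hence an orbit of $Z$ starting in $C\cap\Sigma$ remains in $C$, in both time directions, while $\rho\ne0$.

For almost every $\eta\in\Sigma$, the function $\rho$ has no multiple zero. Indeed, it has no zero if $N=1$. If $N\ge2$, the conditions $\zeta'(0)=\zeta''(0)=0$ have codimension two in $\Sigma$ at each time.

Take such an $\eta\in C^+$ with $\rho(0)>0$. At a first zero of $\rho$ in either time direction, we would have $\zeta\in C^+$ with a zero of order exactly two at $0$. This contradicts (11) and periodicity. So these orbits stay in $C^+$, and density proves the claim.

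The closed convex cone generated by $C^+$ has interior in $\Sigma$, and it is pointed by (12). A linear map preserving such a cone has its spectral radius as an eigenvalue [19]. Apply this to $e^{tZ}$ for small $t$ of both signs. It follows that the largest and smallest real parts $\lambda_+,\lambda_-$ of the spectrum of $Z$ are themselves eigenvalues.

An eigenvector for a real eigenvalue $\lambda$ satisfies $\eta'-\lambda\eta=\mu h$, with $\eta(0)=\eta(T)=0$ and $\mu\ne0$. Let $\varphi_\lambda(t)=\int_0^te^{-\lambda s}ds$, so that $\varphi_\lambda'+\lambda\varphi_\lambda=1$. Integration by parts gives

$$\mu\int_0^T\varphi_\lambda h=-\int_0^T\eta=0 .$$

Thus $h$ is orthogonal on $[0,T]$ to $1$, $\varphi_{\lambda_+}$ and $\varphi_{\lambda_-}$.

Suppose that $\lambda_+\ne\lambda_-$. By Rolle's theorem, a nontrivial combination of these three functions has at most two real zeros, counted with multiplicity. The function $h$ changes sign at most twice in $(0,T)$. Place the two zeros at its sign changes, putting any unused ones outside $[0,T]$. The product of the combination with $h$ then has constant sign, contradicting orthogonality.

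Hence $\lambda_+=\lambda_-$. This common value is zero, since otherwise the orbits in $C^+$ would tend to $0$ in one time direction. The real polynomial $\det(sI-Z)$ has degree $2N-1$ and all its roots on the imaginary axis, so it is odd. By the rank-one determinant formula, the Laplace transform of $h$ is

$$\frac{h(0)\det(sI-Z)}{\prod_j(s^2+\omega_j^2)}.$$

This function is odd, so $h$ is even. That excludes (b), and therefore $\beta<0$.

Now $h'(0)=0$ and $m(h)=0$, so $m$ is constant along orbits of $Z$. By (12), $m$ has a minimizer on $C^+$, whose orbit $\zeta$ is bounded and consists of minimizers. Along it $\rho\ge0$. Also $\rho\not\equiv0$: otherwise the orbit would consist of all translates of a nonzero function, each vanishing at $0$.

At a time when $\rho>0$, follow $U$ briefly and translate the zero back to $0$. We remain in $C^+$. Since $m(\zeta')=0$, the translation has no first-order effect on $m$. Minimality, (7) and (13) give

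$$0\le m(U)=T|h(0)|(\dot\rho+4\beta\rho).$$

As $\beta<0$, the function $\rho$ grows exponentially, contradicting boundedness. ∎

### C. Construction of the Sampler

We prove part 1 of Theorem 1. Write $x=(w,z)\in E\times E_0$ and $F=(F_1,F_2)$. The scalar components $z$ and $F_2$ are absent if $A$ is nonsingular. Choose a norm on $E$ in which $e^{At}$ is nonexpansive for $t\geq0$, and set $|x|=|w|+|z|$.

*Step 1: the zero mode.* The map $x\mapsto(F_1(x),z)$ is a local diffeomorphism. If $z$ is present, let $\phi(z)$ be the value of $F_2$ on the curve $F_1=0$. Since $DF_2(0)=0$,

$$F_2=\phi(z)+o(|F_1|),\qquad\phi(z)=o(|z|). \tag{14}$$

An asymptotically stable equilibrium in $\mathbb R^n$ is isolated and has index $(-1)^n$ [20]. In the coordinates $(F_1,z)$, that index equals $\operatorname{sign}\det(A|_E)\cdot\operatorname{ind}\phi$. The first factor is $(-1)^{n-1}$, so $\operatorname{ind}\phi=-1$. That is, $z\phi(z)<0$ for small $z\ne0$.

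*Step 2: decrease along a word.* By Proposition 1 and compactness, there is a finite set of words such that each $v\in E$ satisfies $|M_\sigma v|\le|v|/2$ for one of them. Let $c_0\ge1$ bound their matrices $M_\sigma$ and $\Gamma_\sigma$, and put

$$V_0(x)=|z|+12c_0|F_1(x)|.$$

Near the origin, $V_0$ is Lipschitz and comparable to $|x|$.

If $|F_2|\le|F_1|/(4c_0)$, use a word that halves the vector $F_1(x)$. By Lemma 1, up to errors $o(|F|)$, the quantity $|F_1|$ falls by at least a quarter and $|z|$ rises by at most $2c_0|F_1|$. So $V_0$ falls by at least $c_0|F_1|-o(|F|)$.

Otherwise (14) gives $F_2=(1+o(1))\phi(z)$. Thus $F_2$ has the sign of $-z$ and is $o(|z|)$. Use the word with $l$ letters equal to $1/l$. As $l\to\infty$, its matrices $M_\sigma$ and $\Gamma_\sigma$ tend to $e^A$ and $\int_0^1e^{At}dt$. These limits do not increase $|F_1|$, and they add $F_2$ to $z$. For one fixed large $l$ and all small $x$, the function $V_0$ therefore falls by at least $|F_2|/2$.

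We have obtained finitely many words and $\alpha>0$ such that, at each small $x$, one of the words satisfies

$$V_0(\Phi_\sigma(x))\le V_0(x)-\alpha|F(x)|. \tag{15}$$

*Step 3: a sampler without memory.* Let $\mathcal T$ be the finite set of letters in these words, and let $l_0$ be their greatest length. Define

$$V(x)=\min_\sigma\Big\{V_0(\Phi_\sigma(x))+\epsilon\sum_{i=0}^{l-1}|F(x^i)|\Big\}.$$

The minimum runs over words in $\mathcal T$ of length $0\le l\le l_0$, and $x^i$ is the state after $i$ letters. By Lemma 1, $|F(x^i)|\le c|F(x)|$ and $|x|\le|\Phi_\sigma(x)|+c|F(x)|$. Thus $V$ is comparable to $|x|$ near the origin. It is also Lipschitz there, as a finite minimum of Lipschitz functions.

For small $\epsilon>0$, (15) shows that the empty word is not a minimizer at any small $x\ne0$. Let $\tau_s(x)$ be the first letter of a minimizer, breaking ties in a fixed order, and let $\tau_s(0)$ be any letter. The rest of the minimizing word is admissible at the next state. Therefore

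$$V(\Phi_{\tau_s(x)}(x))\le V(x)-\epsilon|F(x)|. \tag{16}$$

*Step 4: delays.* For later use, add a disturbance $d(t)$ to the right side of (1), and let $d_k=\sup_{[t_k,t_{k+1}]}|d|$. Put $x_{-1}=0$, which accounts for the initial input in (2), and $p_k=|x_k-x_{k-1}|$.

Suppose that $x_k$ and $x_{k-1}$ lie in a sufficiently small ball $B$ about the origin, and that $d_k$ is small. Gronwall's inequality gives

$$|x(t)-\Phi_{t-t_k}(x_k)|\le c(\Delta_{\max}p_k+d_k),\qquad t\in[t_k,t_{k+1}]. \tag{17}$$

Consequently, with $c_1$ independent of $\Delta_{\max}$,

$$V(x_{k+1})\le V(x_k)-\epsilon|F(x_k)|+c_1(\Delta_{\max}p_k+d_k), \tag{18}$$

$$p_{k+1}\le c_1\big(|F(x_k)|+\Delta_{\max}p_k+d_k\big).$$

Set $\gamma=\epsilon/(2c_1)$ and $W_k=V(x_k)+\gamma p_k$. If $c_1(1+\gamma)\Delta_{\max}\le\gamma/2$, then

$$W_{k+1}\le W_k-\tfrac\epsilon2|F(x_k)|-\tfrac\gamma2p_k+c\,d_k. \tag{19}$$

For $d=0$, this inequality, (17) and $W_0\le c|x_0|$ prove stability uniformly in the delays. Along any solution whose samples stay in $B$, they also give $F(x_k)\to0$ and $p_k\to0$. Hence $x(t)\to0$.

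*Step 5: the set $\Omega$.* Choose a sublevel neighborhood $\mathcal N=\{V\le v_0\}$ inside $\frac12B$. By compactness, $\max_{\mathcal N}(V-\epsilon|F|)<v_0$. For small $\Delta_{\max}$, (18) therefore shows that $x_k\in\mathcal N$ and $x_{k-1}\in B$ imply $x_{k+1}\in\mathcal N$.

Keep $\tau_s$ on $\mathcal N$, and use a constant $\tau_0\le\bar\tau$ elsewhere. The continuous solutions from $\Omega$ stay in a compact set and converge uniformly to the origin. As $\tau_0\to0$, solutions sampled with period $\tau_0$ and delays below $\tau_0$ approach them uniformly on bounded time intervals.

For small $\tau_0$, each solution from $\Omega$ thus has a first sample in $\mathcal N$, with the preceding sample in $B$. Its samples then stay in $\mathcal N$, and it converges by Step 4. Fix such a $\tau_0$, set $\tau_{\min}=\min(\mathcal T\cup\{\tau_0\})$, and decrease $\Delta_{\max}$ below $\tau_{\min}$. This proves part 1. ∎

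### D. The Converse

We prove part 2. Here all $r_j$ are real, one is negative, and $\beta\ge0$. Choose a positive definite form $S$ on $E_s$ with $\frac d{dt}S(e^{At}v)\le-|e^{At}v|^2$. For $v=v_o+v_s\in E$, put $\tilde Q(v)=Q(v_o)+S(v_s)$.

We claim that, for small $\bar\tau\le1$, every word of total duration in $[1,2]$ strictly decreases $\tilde Q$ at every nonzero $v\in E$.

Take $|v(0)|=1$ and solve (4), resetting $q$ at each sample. Let $q_i$ be its value at the end of hold $i$, and let $\|q\|_1$, $\|q\|_2$ be its integral norms over the word. Uniformly over these words,

$$q=O(\bar\tau),\qquad v(t)=e^{At}v(0)+O(\|q\|_1).$$

By (4) and (6), during a hold

$$\frac d{dt}\big(Q(v_o)+q^2\big)=-2qKv_s-2\beta q^2 .$$

Integrate, add the change of $S$, and apply Young's inequality to the cross terms. The change of $\tilde Q$ is at most

$$-\sum_iq_i^2-2\beta\|q\|_2^2-c_2|v_s(0)|^2+c_3\|q\|_1^2. \tag{20}$$

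The constants $c_2>0$ and $c_3\geq0$ do not depend on the word or on $\bar\tau$, and $c_3=0$ if $E_s=\{0\}$. If $|v_s(0)|\ge1/2$, then (20) is negative for small $\bar\tau$.

Otherwise $|v_o(0)|\ge1/2$, and $y(t)=Ke^{At}v(0)$ belongs to a compact family of nonzero analytic functions. The measure of

$$J=\{t\in[0,2]:|y(t)|\le\sqrt{\bar\tau}\}$$

therefore tends to zero with $\bar\tau$, uniformly over the family.

Since $\dot q=-y+O(\bar\tau)$, the function $q$ is strictly monotone on each hold interval not contained in $J$. There is at least one such interval, so $\sum q_i^2>0$. On each of them $|q|\le|q_i|$. The Cauchy–Schwarz inequality now gives

$$\|q\|_1\le\sqrt{2\bar\tau}\Big(\sum_iq_i^2\Big)^{1/2}+|J|^{1/2}\|q\|_2 .$$

Either $\beta>0$ or $c_3=0$, so (20) is again negative for small $\bar\tau$. This proves the claim.

Fix $\tau_{\min}$. The words just considered with letters in $[\tau_{\min},\bar\tau]$ form a compact set. For them, $\tilde Q(M_\sigma v)\le\tilde Q(v)-c|v|^2$ on $E$.

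For $v=(v_1,v_2)\in E\times E_0$, set $\hat Q(v)=\tilde Q(v_1)+\Lambda|v_2|^2$. The matrices $M_\sigma$ leave $v_2$ unchanged. Taking $\lambda>0$ small and then $\Lambda$ large gives

$$\hat Q(M_\sigma v)\le(1+\lambda)\hat Q(v)-c|v|^2\qquad\text{on }\mathbb R^n .$$

By Lemma 1, in a fixed ball about the origin,

$$\hat Q\big(F(\Phi_\sigma(x))\big)\le(1+\lambda)\hat Q(F(x)).$$

Since some $r_j<0$, there are arbitrarily small $x_0$ with $\hat Q(F(x_0))<0$. Any admissible sampling sequence can be cut into words of duration in $[1,2]$. If the solution from $x_0$ stayed in the ball, $\hat Q(F(x))$ would tend to $-\infty$ along the cuts, which is impossible. This completes the proof of Theorem 1. ∎

**Remark 2** *(Periodic sampling).* The matrix $D\Phi_\tau(0)=I+\Gamma(\tau)A$ has the same spectrum as $M(\tau)$. Perturbing the simple eigenvalue $i\omega_j$ in $(M(\tau)-I)/\tau$ gives an eigenvalue $\mu_j$ of $M(\tau)$ with

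$$|\mu_j|^2=1-\tau^2\operatorname{Re}r_j+O(\tau^3).$$

If some $\operatorname{Re}r_j<0$, all sufficiently small constant periods are therefore unstable. Self triggering still succeeds if any one residue is not real, even when every residue has negative real part.

## IV. Safety under Perturbations

Consider $\dot x=f(x,u)+d(t)$, where $d$ collects disturbances and the effects of parameter errors along the solution. Following [1], a solution is *safe* if it stays in $\mathcal B_\delta=\{|x|<\delta\}$.

**Definition 2.** A loop has a *linear safety margin* if there is $\nu>0$ such that, for all small $\delta$, every solution with $|x_0|\le\nu\delta$ and $\sup|d|\le\nu\delta$ is safe. ⋄

**Theorem 2.** *Suppose that Assumption 1 and one of (a), (b), (c) hold, and that $A$ is nonsingular. For the sampler of Theorem 1 there are $c,\lambda>0$ such that, for all admissible delays and all small $|x_0|$ and $\sup|d|$,*

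$$|x(t)|\le ce^{-\lambda t}|x_0|+c\sup|d|. \tag{21}$$

*Hence the sampled loop has a linear safety margin, with $\tau_s$ and $\Delta_{\max}$ independent of $\delta$. If $N\ge1$, the continuous loop has no linear safety margin and is not exponentially stable.* ⋄

*Proof:* Near the origin $|F(x)|\ge c|x|$, so (19) becomes $W_{k+1}\le\theta W_k+c\,d_k$ with $\theta<1$. For small data, induction keeps the samples in $\mathcal N$ and gives

$$W_k\le\theta^kW_0+\frac{c\sup|d|}{1-\theta}.$$

Together with (17) and $t_{k+1}\le(k+1)\bar\tau$, this proves (21). With $c$ as in (21), we may take $\nu=1/(3c)$.

If $N\ge1$, then $A$ is not Hurwitz, so the continuous loop is not exponentially stable. For any $\nu>0$, the perturbation $d=\nu x$ makes its origin unstable. Thus, for every small $\delta$, solutions starting arbitrarily near the origin leave $\mathcal B_\delta$, with $|d|\le\nu\delta$ until they do. ∎

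For a fixed feedback law, the sampled implementation can therefore tolerate perturbation levels that the continuous one cannot.

## V. Examples

**Example 1** *(No preassigned schedule works).* Let

$$\dot x_1=x_2,\qquad\dot x_2=x_2+u,\qquad\kappa(x)=-x_1-x_2-x_2^3 .$$

The continuous loop is $\ddot x_1+\dot x_1^3+x_1=0$, which is globally asymptotically stable by LaSalle's principle. Here

$$G(s)=-\frac{s+1}{s^2+1},\qquad r_1=-\frac{1+i}2,$$

so Theorems 1 and 2 apply. In the linearized loop, a hold changes $x_1^2+x_2^2$ by $-\tau^2x_2(x_1-x_2)+O(\tau^3|x|^2)$. Holding thus damps the motion in the sectors where $x_2(x_1-x_2)>0$.

No sequence of instants fixed in advance, with intervals at least some $\tau_{\min}>0$, gives asymptotic stability, even without delay. To see this, let $A_0$ be the plant matrix. Then

$$\Phi_\tau(x)=e^{A_0\tau}\big(x+g_\tau\kappa(x)\big),\qquad g_\tau=(1-e^{-\tau}-\tau,\ 1-e^{-\tau})^\top,$$

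$$\det D\Phi_\tau(x)=2+(\tau-1)e^\tau-3x_2^2(e^\tau-1).$$

The ratio $(1+(\tau-1)e^\tau)/(e^\tau-1)$ has a positive lower bound on $[\tau_{\min},\infty)$. On a small disc the determinant is therefore at least $1$ for all these $\tau$. The maps are also injective on the disc, since $x\mapsto x+g_\tau\kappa(x)$ preserves each line parallel to $g_\tau$ and is strictly increasing along it there.

If the origin were asymptotically stable, Egorov's theorem would give a set of initial states of positive area whose solutions stay in the disc and converge uniformly. But the area of its successive images cannot decrease.

**Example 2** *(The exceptional class).* Take $\dot x_1=x_2$, $\dot x_2=u$ and $\kappa(x)=-x_1-x_2^3$. The continuous loop is the same as in Example 1. Now $r_1=-1/2$, $\beta=0$ and $E_s=\{0\}$. By part 2 of Theorem 1, this loop is not emulable.

**Example 3** *(Hidden oscillations).* Item 3 of Assumption 1 excludes loops such as

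$$\dot x=(-x_2,x_1)^\top+\big((u-x_1)^2-|x|^4\big)x,\qquad\kappa(x)=x_1,$$

with the Euclidean norm. The continuous loop is globally asymptotically stable, and $b=0$.

Cut the holds into pieces of length in $[\tau_{\min},2\tau_{\min}]$. When $x$ and $u$ are small, $|x|$ changes by a factor $1+o(1)$ on each piece, while $x_1=|x|\cos(t+\varphi)$. Since $u$ is constant on the piece, $\int(u-x_1)^2\ge c|x|^2$, which exceeds $\int|x|^4$. So $|x|$ increases over every such piece, and no nonzero delay-free solution converges. Without further hypotheses, the stability problem of [1] can therefore have no solution, even with unbounded sampling intervals.

## VI. Conclusions

For single-input loops satisfying Assumption 1 with $\beta\ne0$, emulability is decided by the critical residues and the sign of $\beta$. Once the continuous loop is asymptotically stable, its nonlinear terms play no further role in the criterion, and neither do resonances. State-dependent sampling can stabilize loops for which every preassigned schedule with a positive minimum sampling time fails.

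The proof gives no numerical estimate of $\tau_{\min}$ or $\Delta_{\max}$, and both may be small. Under Assumption 1, one case remains undecided: all residues are real, one is negative, $\beta=0$, and stable modes are present. Multiple critical eigenvalues and multiple inputs are not covered.

## References

[1] M. D. Di Benedetto, S. Di Gennaro, A. D'Innocenzo, "Digital self triggered robust control of nonlinear systems," arXiv preprint, August 2011.

[2] M. Velasco, P. Martí, J. M. Fuertes, "The self triggered task model for real-time control systems," *IEEE Real-Time Systems Symposium, Work in Progress*, 2003.

[3] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Automat. Control*, 52, 2007.

[4] A. Anta, P. Tabuada, "To sample or not to sample: Self-triggered control for nonlinear systems," *IEEE Trans. Automat. Control*, 55, 2010.

[5] D. Nešić, A. R. Teel, D. Carnevale, "Explicit computation of the sampling period in emulation of controllers for nonlinear sampled-data systems," *IEEE Trans. Automat. Control*, 54, 2009.

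[6] A. V. Proskurnikov, "Does sample-time emulation preserve exponential stability?" *Proc. HSCC*, 2020.

[7] A. V. Proskurnikov, M. Mazo Jr., "Lyapunov event-triggered stabilization with a known convergence rate," arXiv:1803.08980.

[8] L. Grüne, "Stabilization by sampled and discrete feedback with positive sampling rate," in *Stability and Stabilization of Nonlinear Systems*, Springer, 1999.

[9] I. Karafyllis, C. Kravaris, "Robust global stabilizability by means of sampled-data control with positive sampling rate," arXiv:0711.3072.

[10] C. Abdallah, P. Dorato, J. Benitez-Read, R. Byrne, "Delayed positive feedback can stabilize oscillatory systems," *Proc. American Control Conference*, 1993.

[11] G. de A. Gleizer, K. Madnani, M. Mazo Jr., "Self-triggered control for near-maximal average inter-sample time," arXiv:2105.03110.

[12] "Robust self-triggered control approaches optimizing sampling sequences with synchronous measurements," arXiv:2511.01057.

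[13] K. R. Santarelli, A. Megretski, M. A. Dahleh, "Stabilizability of two-dimensional linear systems via switched output feedback," *Systems Control Lett.*, 57, 2008.

[14] H. Fujioka, "Stability analysis of systems with aperiodic sample-and-hold devices," *Automatica*, 45, 2009.

[15] J. E. Colgate, G. G. Schenkel, "Passivity of a class of sampled-data systems: Application to haptic interfaces," *J. Robotic Systems*, 14, 1997.

[16] V. Jurdjevic, *Geometric Control Theory*, Cambridge University Press, 1997.

[17] W. Zhang, A. Abate, J. Hu, M. P. Vitus, "Exponential stabilization of discrete-time switched linear systems," *Automatica*, 45, 2009.

[18] J.-P. Aubin, *Viability Theory*, Birkhäuser, 1991.

[19] A. Berman, R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, 1994, Chapter 1.

[20] M. A. Krasnosel'skii, P. P. Zabreiko, *Geometrical Methods of Nonlinear Analysis*, Springer, 1984, §52.
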